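# A Simpler Proof of the Finite Aggregation Certificate against Data Poisoning with Vote Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite Aggregation (Wang, Levine and Feizi, 2022) defends against data poisoning by holding a vote among classifiers trained on overlapping subsets of the data. Its certificate has been proved by finding the worst damage an adversary can do at each classifier and then showing that these damages are subadditive over overlapping groups. We replace both steps with one observation, which we call **vote pooling**: the votes after an attack, together with the old votes attached to each poisoned partition, contain all the old votes, and the number left over is known exactly. This proves the certificate at full strength in a few lines, with no lemma and no analysis of the adversary's best move. The same count gives the certificates for Infinite Aggregation and for conditional poisoning.

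## 1. Introduction

A poisoning adversary inserts or deletes training samples in order to change what a model predicts. A pointwise certificate guarantees that the prediction on a given input survives every attack up to a given size.

Deep Partition Aggregation (DPA; Levine and Feizi, 2021) obtains such a certificate by training its voters on disjoint data, so that one poison reaches one voter. **Finite Aggregation** (Wang et al., 2022) gives each partition of the data to $d$ voters. The main theorem of that paper, Theorem 2 below, charges each poisoned partition an amount that depends on how its $d$ voters voted before the attack.

The existing arguments take the adversary's point of view. Against a fixed rival class, a corrupted voter costs the winner a lead of 2, 1 or 0, depending on its original vote. These costs must then be added over groups of voters that overlap.

Our idea is to **add votes instead of changing them**. Put the votes cast after the attack in a pool. For each poisoned partition, add copies of its voters' $d$ old votes. The pool now contains the entire clean election, plus exactly $d$ spare votes per poisoned partition. Each spare vote lowers a lead by at most one.

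Consider the toy election of Wang et al. It has six votes for 'cat' and two for each of three other classes, and every partition feeds one 'cat' voter and one other voter. After one poison, the pool holds 14 votes: the 12 clean ones and 2 spare ones. So 'cat' leads each rival in the pool by at least $4-2=2$. Taking the two copies out again removes only one 'cat', and the prediction stands.

This note contributes:

- A short, self-contained proof of the Finite Aggregation certificate, for any number of classes and with the original tie-breaking term (Section 3.3 and Appendix A).
- Derivations of the other three theorems of Wang et al. from the same count (Sections 3.3 and 4).

The certificates themselves are known. Only the argument is offered as new.

## 2. Related Work

**Proofs of the Finite Aggregation Certificate.** Wang et al. (2022) sketch their proof in their Section 3.3 and complete it in their Appendix B. Rezaei et al. (2023) restate the bound as a "1v1 certificate". They assign each partition a "poisoning power" built from the costs 2, 1 and 0, and use its subadditivity. These are the simplest arguments we know for the full statement, and Section 5 compares ours with them. Gosch et al. (2026) allow duplicated samples in a generalized DPA theorem, but they charge 2 for every affected voter, which does not recover Theorem 2.

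**Counting Affected Votes.** It is well known that a class can lose votes only among the affected voters who chose it. This appears in the proof of Theorem 1 of Levine and Feizi (2020) on randomized ablation, and in Equation (5) of Chen et al. (2022) on bagging. Both papers bound the rival's gain by a separate estimate. We use the same fact about losses, for all classes at once, and the size of the pool makes the second estimate unnecessary. Sharper certificates account for overlaps exactly, which leads to integer programming (Chen et al., 2022) or partial set cover (Hammoudeh and Lowd, 2023).

## 3. Certifying Finite Aggregation with Vote Pooling

### 3.1 Notation and Background

**Notation:** Write $[n]=\{0,\dots,n-1\}$, and let $\mathcal C=[n_c]$ be the set of classes. A training set is a finite multiset of labeled samples. Throughout, $D$ is the clean training set, $D'$ is any other training set, $x$ is a test input, and

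$$r=d_{\rm sym}(D,D')=|(D\setminus D')\cup(D'\setminus D)|$$

is the attack size. The base classifier is an arbitrary deterministic map $(S,x)\mapsto f_{\rm base}(S,x)\in\mathcal C$. Every $\arg\max$ resolves ties in favor of the smallest class index.

For a multiset $\Delta$ of non-negative numbers, $\Delta^{\overline r}$ is the sum of its $r$ largest elements, or of all its elements if it has fewer than $r$.

**DPA:** A hash function divides the training set into $k$ partitions. One base classifier is trained on each, and the class with the most votes is returned.

**Theorem 1** (DPA; Levine and Feizi, 2021). *Let $p_a$ be the share of votes for class $a$ under $D$, and let $c$ be the prediction of DPA. If*

$$\frac{2r}{k}\le p_c-p_{c'}-\frac{\mathbb 1[c'<c]}{k}\qquad\text{for all }c'\ne c,$$

*then DPA also predicts $c$ under $D'$.*

We do not use this result. It will follow from Theorem 2.

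### 3.2 The Classifier

Fix positive integers $k,d$ and two maps that do not depend on the training set:

- $h_{\rm split}$ assigns each labeled sample an index in $[kd]$.
- $h_{\rm spread}$ assigns each $j\in[kd]$ a $d$-element subset of $[kd]$.

Wang et al. also require each index to lie in exactly $d$ of these subsets. The proof does not need this.

**Definition 1** (Finite Aggregation; Wang et al., 2022). Let the partition $P_j$ consist of the samples of $D$ that $h_{\rm split}$ sends to $j$. Voter $i\in[kd]$ is trained on

$$S_i=\bigcup_{j:\ i\in h_{\rm spread}(j)}P_j$$

and votes for $f_{\rm base}(S_i,x)$. The share of class $a$ among all voters, and among the voters fed by $P_j$, is

$$p_a=\frac1{kd}\sum_{i\in[kd]}\mathbb 1[f_{\rm base}(S_i,x)=a],\qquad p_{a|j}=\frac1d\sum_{i\in h_{\rm spread}(j)}\mathbb 1[f_{\rm base}(S_i,x)=a].$$

The prediction is ${\rm FA}(D,x)=\arg\max_a p_a$.

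Wang et al. denote these shares by ${\rm FA}(D,x)_a$ and ${\rm FA}(D,x)_{a|j}$. We write $p'_a$ for the share of $a$ among all voters under $D'$.

### 3.3 Certified Robustness to Data Poisoning

**Theorem 2** (Finite Aggregation; Wang et al., 2022, Theorem 2). *Let $c={\rm FA}(D,x)$. For $c'\neq c$, let $\Delta_{c'}$ be the multiset $\{1+p_{c|j}-p_{c'|j}\}_{j\in[kd]}$. If*

$$\frac1k\,\Delta_{c'}^{\overline r}\le p_c-p_{c'}-\frac{\mathbb 1[c'<c]}{kd}\qquad\text{for all }c'\ne c,\tag{1}$$

*then ${\rm FA}(D',x)=c$.*

Appendix A gives the complete proof, which formalizes the following picture. Let $J$ index the poisoned partitions. Every old vote is either cast again or belongs to a voter fed by one of these partitions. Hence, as multisets,

$$\text{new votes}\;+\;\sum_{j\in J}\big(\text{old votes of }h_{\rm spread}(j)\big)\;=\;\text{old votes}\;+\;\text{spare votes}.$$

Both elections have $kd$ votes, so exactly $d|J|$ votes are spare. Now compare the lead of $c$ over $c'$ on the two sides. The copied votes contribute the terms $p_{c|j}-p_{c'|j}$ of $\Delta_{c'}$, and the spare votes account for the terms $1$.

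Theorem 1 follows by taking $d=1$ and $h_{\rm spread}(j)=\{j\}$, since no element of $\Delta_{c'}$ exceeds 2.

## 4. Analysis and Extension

### 4.1 Infinite Aggregation

Pooling also works when votes are weighted by probabilities.

**Definition 2** (Infinite Aggregation, as in Wang et al., 2022). Let $S$ keep each sample of $D$ independently with probability $1/k$. For $a\in\mathcal C$ and $z\in D$, put

$$q_a=\Pr[f_{\rm base}(S,x)=a],\qquad q_{a|z}=\Pr[f_{\rm base}(S,x)=a\mid z\in S].$$

The prediction is ${\rm IA}(D,x)=\arg\max_a q_a$.

**Theorem 3** (Infinite Aggregation; Wang et al., 2022, Theorem 3). *Let $c={\rm IA}(D,x)$. Let $\Gamma_{c'}$ be the multiset $\{1+q_{c|z}-q_{c'|z}\}_{z\in D}$ together with infinitely many copies of $1+q_c-q_{c'}$. If some $\delta>0$ satisfies*

$$\frac1k\,\Gamma_{c'}^{\overline r}\le q_c-q_{c'}-\delta\,\mathbb 1[c'<c]\qquad\text{for all }c'\ne c,$$

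*then ${\rm IA}(D',x)=c$.*

The proof is in Appendix B. Individual samples play the role of partitions.

### 4.2 Conditional Poisoning

To certify accuracy on a whole test set, Wang et al. confine the attack to a given set of partitions.

**Theorem 4** (Conditional Poisoning; Wang et al., 2022, Theorem 4). *Suppose $h_{\rm split}$ sends every inserted or deleted sample into $Q\subseteq[kd]$. Then Theorem 2 holds with $\Delta_{c'}$ replaced by $\{1+p_{c|j}-p_{c'|j}\}_{j\in Q}$.*

The proof is in Appendix C.

## 5. Comparison with Earlier Proofs

Our proof begins and ends as that of Wang et al. does. At most $r$ partitions change, and at the end one passes to the $r$ largest terms and checks ties. In between, both must bound the loss of lead, which is inequality (2) in Appendix A.

**The earlier route.** Wang et al. reach this inequality in four steps:

1. Expand the change of lead into two signed sums over the union of the affected voters.
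2. Replace every new vote in that union by the worst possible one.
3. Check that the resulting voter weights are non-negative, and apply a weighted union bound.
4. Regroup the resulting double sum into conditional vote shares.

Their sketch and the outline in the main text of Rezaei et al. (2023) express steps 1 and 2 as three cases: a vote for the winner, for the rival, or for another class. Both defer the justification for overlapping partitions to an appendix. Our comparison with Rezaei et al. rests on their outline.

**Vote pooling.** We write down one vector, the spare votes of each class, and note that it is non-negative and has a known total. Inequality (2) says only that two of its entries differ by at most that total. There are no voter weights, no cases by type of vote and no worst-case substitution. The one sentence that counts voters mentions neither the winner nor the rival.

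**What is retained.** Non-negativity of the spare votes is still a union bound, now an unweighted one. The original proof was already elementary, so the saving is in the number of steps and the bookkeeping.

## 6. Conclusion

The Finite Aggregation certificate follows from one containment between two collections of votes whose sizes are known. The same count covers DPA, Infinite Aggregation and conditional poisoning, without determining what the adversary should do.

## References

Chen, R., Li, Z., Li, J., Wu, C., and Yan, J. On collective robustness of bagging against data poisoning. *ICML*, 2022. arXiv:2205.13176.

Gosch, L., Chen, X., Scholten, Y., and Günnemann, S. Certifying graph neural networks against label and structure poisoning. *ICML*, 2026. arXiv:2611.03350.

Hammoudeh, Z. and Lowd, D. Reducing certified regression to certified classification for general poisoning attacks. *SaTML*, 2023. arXiv:2208.13904.

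Levine, A. and Feizi, S. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020. arXiv:1911.09272.

Levine, A. and Feizi, S. Deep partition aggregation: Provable defense against general poisoning attacks. *ICLR*, 2021. arXiv:2006.14768.

Rezaei, K., Banihashem, K., Chegini, A., and Feizi, S. Run-off election: Improved provable defense against data poisoning attacks. *ICML*, 2023. arXiv:2302.02300.

Wang, W., Levine, A., and Feizi, S. Improved certified defenses against data poisoning with (deterministic) finite aggregation. *ICML*, PMLR 162:22769–22783, 2022. arXiv:2202.02628.

## A. Proof of Theorem 2

**Proof:** Let $J$ index the partitions that differ between $D$ and $D'$. Each sample lies in one partition, so $|J|\le r$. For each class $a$, let

$$s_a=p'_a+\frac1k\sum_{j\in J}p_{a|j}-p_a$$

be its number of spare votes, divided by $kd$.

A voter who chooses $a$ under $D$ either chooses $a$ under $D'$ or lies in $h_{\rm spread}(j)$ for some $j\in J$. Hence $s_a\ge0$. Vote shares sum to one, so $\sum_a s_a=|J|/k$. Therefore $s_{c'}-s_c\le |J|/k$ for every $c'\ne c$, which reads

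$$(p_c-p_{c'})-(p'_c-p'_{c'})\le\frac1k\sum_{j\in J}\big(1+p_{c|j}-p_{c'|j}\big).\tag{2}$$

The sum consists of at most $r$ elements of the non-negative multiset $\Delta_{c'}$, so it is at most $\Delta_{c'}^{\overline r}$. By (1), $p'_c-p'_{c'}\ge\mathbb 1[c'<c]/(kd)$. Thus under $D'$ no class has more votes than $c$, and no smaller class ties with it. So ${\rm FA}(D',x)=c$. $\square$

## B. Proof of Theorem 3

**Proof:** Treat repeated samples as distinct copies, with as many copies as possible shared by $D$ and $D'$. Then $J=(D\setminus D')\cup(D'\setminus D)$ has $r$ elements. Let $T$ keep each element of $D\cup D'$ independently with probability $1/k$, and put

$$Y=f_{\rm base}(T\cap D,x),\qquad Y'=f_{\rm base}(T\cap D',x).$$

Then $q_a=\Pr[Y=a]$, and $q'_a=\Pr[Y'=a]$ is the share of $a$ under $D'$. For $z\in J$, write $q_{a|z}=\Pr[Y=a\mid z\in T]$. This agrees with Definition 2 when $z\in D$, and equals $q_a$ by independence when $z\notin D$.

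If $Y=a$, then either $Y'=a$ or $T$ contains some $z\in J$. Since $\Pr[Y=a,\ z\in T]=q_{a|z}/k$, the numbers

$$s_a=q'_a+\frac1k\sum_{z\in J}q_{a|z}-q_a$$

are non-negative. They sum to $r/k$, so $s_{c'}-s_c\le r/k$ for every $c'\neq c$. This gives

$$(q_c-q_{c'})-(q'_c-q'_{c'})\le\frac1k\sum_{z\in J}\big(1+q_{c|z}-q_{c'|z}\big)\le\frac1k\,\Gamma_{c'}^{\overline r},$$

where the last step holds because the summands form an $r$-element submultiset of $\Gamma_{c'}$. By hypothesis, $q'_c-q'_{c'}\ge\delta\,\mathbb 1[c'<c]$ for all $c'\ne c$, so ${\rm IA}(D',x)=c$. $\square$

## C. Proof of Theorem 4

**Proof:** In Appendix A we now have $J\subseteq Q$. The sum in (2) therefore consists of at most $r$ elements of $\{1+p_{c|j}-p_{c'|j}\}_{j\in Q}$, and the rest of that proof applies unchanged. $\square$
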